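\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\epsilon}
\newcommand{\cyl}[1]{\|#1\|_{\mathrm{cyl}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Structure Is Cheaper than Parameters:\\ Learning Markov Random Fields over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clique potential on $r$ nodes with $K$ states each has about $K^r$ parameters. The known guarantees for learning the graph of a general Markov random field ask for at least this many samples. We show that the graph can be learned from far too few samples to estimate even one potential.

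Suppose that the degree and the potentials are bounded, and that every edge carries a constant amount of conditional mutual information. We recover the graph on $n$ nodes from
\[ O\big(K^{r-1}+K^{r/2}\sqrt{\log n}+\log n\big) \]
samples, with no assumption of correlation decay, smoothness or low rank. The exponent $r-1$ is optimal, and the other two terms are necessary. For pairwise models the sample complexity is therefore $\Theta(K\sqrt{\log n}+\log n)$, and we attain it in polynomial time. The best previous bound we know of is $O(K^4\log n)$.
\end{abstract}

\section{Introduction}

\subsection{Background}

A \emph{Markov random field} with interactions of order $r$ is a distribution of the form
\[ \Pr(X=x)\propto\exp\Big(\sum_{|h|\le r}\theta^h(x_h)\Big). \]
Here $h$ ranges over sets of nodes, each of the $n$ nodes takes at most $K$ states, and the tables $\theta^h$ are the \emph{clique potentials}. Two nodes are adjacent in the graph $G$ if they share a non-zero potential. The \emph{structure learning problem} is to recover $G$ from independent samples.

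Chow and Liu \cite{CL} solved this problem for trees, and Bresler, Mossel and Sly \cite{BMS} solved it for bounded degree graphs by exhaustive search. For Ising models, Bresler \cite{Bresler} removed the degree from the exponent of the running time. Hamilton, Koehler and Moitra \cite{HKM} extended his greedy algorithm to all alphabets and all orders, by proving that the influences on a node cannot all cancel. For fixed $K$ these algorithms use $O(\log n)$ samples, which is optimal \cite{SW}.

The dependence on $K$ is much less well understood. In \cite{HKM} it is exponential in a polynomial of $K$. Klivans and Meka \cite{KM} made it polynomial for pairwise models, and Wu, Sanghavi and Dimakis \cite{WSD} proved the bound $O(K^4\log n)$. Vuffray, Misra and Lokhov \cite{VML} treated general alphabets and orders together. These last three algorithms estimate the potentials and then discard the small ones. Estimating a single potential takes $\Omega(K^r)$ samples, so this approach cannot go below $K^r$.

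Whether $K^r$ is a barrier for the graph itself depends on which edges we ask for. The works above only assume that each potential has one large entry. Such a potential can be confined to an event of probability about $K^{-r}$, and then $K^r$ samples are needed because the signal vanishes as $K$ grows. We keep the signal fixed instead, by asking for the edges with
\[ I(X_u;X_v\mid X_{V\setminus\{u,v\}})\ge\alpha . \]
An \emph{isolated} potential of this strength can be detected from about $K^{r/2}$ samples by counting collisions \cite{GR,Paninski}. Inside a graph, however, a dependence may have been produced or cancelled by other paths. Conditioning on a neighborhood of size $D$ removes these paths, but a general test of conditional independence then costs $K^{\Omega(D)}$ samples \cite{CDKS}. Can we correct for the other paths without estimating the potentials along them?

\subsection{Our Techniques}

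We show that we can. Call a function of $r$ variables a \emph{cylinder product} if it is a product of bounded factors, each of which ignores one of the variables. From $O(K^{r-1})$ samples we can estimate the expectations of all cylinder products at once. A bounded table that reproduces these expectations is a \emph{sketch} of the joint density of the $r$ nodes. A sketch may be very far from the density. Our algorithm rests on the following fact.

\begin{quote}
If the density of $r$ nodes is far from its sketch, then these nodes form a hyperedge. Moreover, a potential affects the other hyperedges only through its sketch.
\end{quote}

The first half gives a test for some of the hyperedges, which we call \emph{rough}, because the distance from a density to a known table can be tested with collisions. We look for the remaining edges by maximizing the conditional likelihood of each node. The rough potentials enter this likelihood, and we cannot estimate them. So we write the factor of each rough hyperedge as its \emph{unknown} marginal density times a correction, and optimize only over the corrections. We never learn the model that we are fitting. But the second half of the fact tells us enough about the gradient to run the Frank--Wolfe method \cite{FW} on it.

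For the lower bound we attach a random hidden label to each joint state of certain sets of $r-1$ nodes. With $K^{r-1-\zeta}$ samples, the learner sees these labels only through small clusters of colliding samples. The probabilities of the clusters are finitely many polynomials in the parameters, and we show that they can be varied independently. Hence the hidden labels can imitate an edge exactly.

Several of our tools come from combinatorics. Cylinder products go back to Babai, Nisan and Szegedy \cite{BNS}. A sketch is a weak regularity approximation in the sense of Frieze and Kannan \cite{FK} (see also \cite{TTV}), and Lemma~\ref{lem:counting} is a version of the counting lemma. Our use of Grothendieck's inequality follows Alon and Naor \cite{AN} and Gu\'edon and Vershynin \cite{GV}. Lemma~\ref{lem:open} adapts an argument of Erd\H{o}s, Lov\'asz and Spencer \cite{ELS} on subgraph densities.

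\subsection{Our Results}

We call a Markov random field \emph{$(\alpha,\beta)$-informative} if its potentials are bounded by $\beta$ and every edge has conditional mutual information at least $\alpha$ (Definition~\ref{def:informative}). In this subsection, hidden constants depend on $\alpha$, $\beta$, $r$ and the maximum degree $D$.

\begin{theorem}\label{thm:upper-inf}
The graph of an $(\alpha,\beta)$-informative Markov random field with interactions of order $r$ and bounded degree can be learned with high probability from $O(K^{r-1}+K^{r/2}\sqrt{\log n}+\log n)$ samples.
\end{theorem}

\noindent Theorem~\ref{thm:upper} gives the precise statement. The hidden constant is polynomial in $1/\alpha$ and singly exponential in $r\beta(D+1)^{2r-2}$. For fixed $K$ the running time is $\widetilde O(n^r)$. Next we show that all three terms are needed.

\begin{theorem}\label{thm:lower-inf}
Learning the graph requires $\Omega(K^{r/2}\sqrt{\log n}+\log n)$ samples. For every $r\ge2$ and $\zeta>0$ there are $\alpha,\beta,D$ for which it also requires $K^{r-1-\zeta}$ samples, for all large $K$.
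\end{theorem}

\noindent See Theorems~\ref{thm:lower-test} and~\ref{thm:lower-main}. Thus the exponent of $K$ is $r/2$ for detecting an isolated potential, $r-1$ for learning the graph, and at least $r$ for learning the distribution. For pairwise models the bounds match up to a constant factor, jointly in $K$ and $n$.

For $r\ge3$ the algorithm of Theorem~\ref{thm:upper-inf} takes time exponential in $K^{r-1}$. Polynomial time is still enough to go below $K^r$.

\begin{theorem}\label{thm:poly-inf}
In time $n^r\cdot\poly(K^r,\log n)$, the graph can be learned from $O(K\sqrt{\log n}+\log n)$ samples if $r=2$, and from $O(K^{r-2^{1-r}}\log n)$ samples if $r\ge3$.
\end{theorem}

\noindent See Theorem~\ref{thm:poly}.

\begin{remark}
Two questions remain open for $r\ge3$. We do not know whether $K^{r-1}$ samples suffice in time polynomial in $K$, or whether the loss of $\zeta$ in the lower bound can be removed. Also, as in \cite{HKM}, we require all potentials to be bounded, including those on single nodes.
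\end{remark}

\section{Preliminaries}

The parameters $\Delta,\gamma,b$ are defined in \eqref{eq:gamma}, and $B,\Lambda,\eps,\eta,T$ in \eqref{eq:params}. Logarithms are natural. We write $\delta<1/3$ for the failure probability of a single estimate, and $\ell=\log(1/\delta)$.

\subsection{Markov Random Fields and Tables}

Let $V=[n]$, where $n\ge r\ge2$. Node $i$ takes values in $[k_i]$ with $k_i\le K$. A \emph{table} on $S\subseteq V$ is a real function on $\Omega_S=\prod_{i\in S}[k_i]$. Inner products and norms of tables are taken with respect to the uniform \emph{probability} measure. So are densities. In particular, the density of $X_S$ is
\[ f_S(x_S)=|\Omega_S|\Pr(X_S=x_S), \qquad\text{and}\qquad \ip{f_S}{g}=\E[g(X_S)]. \]

We take the potentials in the canonical form of \cite{HKM}, in which the average of $\theta^h$ over any one coordinate is zero. This is the Efron--Stein decomposition of the log-density. A \emph{hyperedge} is a non-empty set $h$ with $\theta^h\not\equiv0$. The graph $G$ joins two nodes if they lie in a common hyperedge, and has maximum degree at most $D$. An \emph{$r$-set} is any set of exactly $r$ nodes.

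Let $\nabla_i$ be the operator that subtracts from a function its uniform average over coordinate $i$. Then $\nabla_i\theta^h$ equals $\theta^h$ if $i\in h$, and is zero otherwise.

\subsection{Non-Degeneracy}

\begin{definition}\label{def:informative}
Let $0<\alpha\le1\le\beta$. A Markov random field is \emph{$(\alpha,\beta)$-informative} if
\begin{itemize}
\item[(a)] $\|\theta^h\|_\infty\le\beta$ for every $h$, and
\item[(b)] $I(X_u;X_v\mid X_{V\setminus\{u,v\}})\ge\alpha$ for every edge $uv$ of $G$.
\end{itemize}
\end{definition}

Define
\begin{equation}\label{eq:gamma}
\Delta=\sum_{j=0}^{r-1}\binom Dj\le(D+1)^{r-1},\qquad \gamma=\beta\Delta,\qquad b=e^{2r\gamma}.
\end{equation}
Each node lies in at most $\Delta$ hyperedges, and the sup norms of their potentials add up to at most $\gamma$.

\subsection{Bounds on Conditional Densities}

Given all other nodes, $X_i$ has density between $e^{-2\gamma}$ and $e^{2\gamma}$. By averaging, the same holds given any set of other nodes. The chain rule then gives a bound that we use throughout:
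\begin{equation}\label{eq:density}
\text{given any other nodes, a set of at most $r$ nodes has density in $[1/b,b]$.}
\end{equation}

We write $\E_u$ for the expectation when $X_{V\setminus u}$ has its true law and $X_u$ is independent and uniform. We define $\E_{uv}$ in the same way, with both $X_u$ and $X_v$ uniform. The total interaction between $u$ and $v$ is
\[ \phi_{uv}=\sum_{h\supseteq\{u,v\}}\theta^h . \]

\begin{lemma}\label{lem:cmi}
$I(X_u;X_v\mid X_{V\setminus\{u,v\}})\le b\,\E_{uv}[\phi_{uv}^2]$.
\end{lemma}

\begin{proof}
Fix the other nodes. For $t\in[0,1]$ let $p_t$ be the conditional law of $(X_u,X_v)$ after replacing $\phi_{uv}$ by $t\phi_{uv}$. Each $p_t$ has density at most $e^{4\gamma}\le b$. Since $p_0$ is a product distribution, the mutual information under $p_1$ is at most
\[ D_{KL}(p_1\|p_0)\le D_{KL}(p_1\|p_0)+D_{KL}(p_0\|p_1)=\E_{p_1}[\phi_{uv}]-\E_{p_0}[\phi_{uv}]=\int_0^1\Var_{p_t}[\phi_{uv}]\,dt . \]
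This is at most $b$ times the uniform average of $\phi_{uv}^2$ over $(x_u,x_v)$. Now average over the other nodes.
\end{proof}

\subsection{Testing the Distance to a Known Table}

We use a variant of the standard collision test \cite{GR}. The square root dependence on $\ell$ was established for identity testing in \cite{DGPP}. We prove the form we need in Appendix~\ref{app:test}.

\begin{lemma}\label{lem:test}
Let $h$ be an $r$-set, let $g$ be a known table on $h$ with $0\le g\le b$, and let $0<\eps<1$. There is an efficient test that uses $\poly(b/\eps)\cdot(K^{r/2}\sqrt\ell+\ell)$ samples and, with probability at least $1-\delta$, accepts if $\|f_h-g\|_2\le\eps/10$ and rejects if $\|f_h-g\|_2>\eps$.
\end{lemma}

\section{Sketches}

In this section we define sketches and show that they expose the hyperedges whose densities we fail to estimate.

\subsection{The Cylinder Norm}

A \emph{cylinder product} on an $r$-set $h$ is a table $c(x_h)=\prod_{i\in h}c_i(x_{h\setminus i})$ with $\|c_i\|_\infty\le1$. For a table $M$ on $h$, let
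\[ \cyl{M}=\max_c|\ip Mc|, \]
where $c$ ranges over cylinder products. For $r=2$ this is the cut norm in its $\pm1$ form. Grouping factors according to a coordinate that they ignore gives the following.

\begin{observation}\label{obs:cyl}
If each of the tables $g_1,\dots,g_k$ on $h$ ignores at least one coordinate, then $|\ip{M}{g_1\cdots g_k}|\le\cyl M\prod_j\|g_j\|_\infty$.
\end{observation}

\begin{definition}
Let $w$ be a positive table on an $r$-set $h$. A table $S$ is an \emph{$\eta$-sketch} of $wf_h$ if
\[ \text{(i) } w/b\le S\le bw,\qquad \text{(ii) } \cyl{S-wf_h}\le\eta\|w\|_\infty,\qquad \text{(iii) } \|S\|_2^2\le\|wf_h\|_2^2+\eta . \]
\end{definition}

\begin{lemma}\label{lem:sketch}
Given $w$ and $m=O((rK^{r-1}+\ell)/\eta^2)$ samples that are independent of $w$, we can compute an $\eta$-sketch of $wf_h$ with probability at least $1-\delta$, by solving a convex quadratic program of size $2^{O(rK^{r-1})}$.
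\end{lemma}

\begin{proof}
Let $\widehat f_h$ be the empirical density. For a fixed cylinder product $c$, the quantity $\ip{w\widehat f_h}{c}$ is the sample mean of $w(X_h)c(X_h)$, and its expectation is $\ip{wf_h}{c}$. By multilinearity, the maximum defining the cylinder norm is attained with $\pm1$-valued factors. There are at most $2^{rK^{r-1}}$ such products. Hoeffding's inequality and a union bound give $\cyl{w\widehat f_h-wf_h}\le\eta\|w\|_\infty/4$ with probability at least $1-\delta$. Now solve
\begin{equation}\label{eq:program}
\text{minimize } \|S\|_2^2\quad\text{subject to}\quad w/b\le S\le bw,\quad \cyl{S-w\widehat f_h}\le\eta\|w\|_\infty/2 .
\end{equation}
By \eqref{eq:density} the table $wf_h$ is feasible. So the solution satisfies (i), (ii) and (iii), with room for numerical error in (ii) and (iii).
\end{proof}

\subsection{Only Hyperedges Are Far from Their Sketches}

\begin{lemma}\label{lem:smooth}
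Let $h$ be an $r$-set that is not a hyperedge, and let $S$ be an $\eta$-sketch of $f_h$ (with $w\equiv1$). Then $\|f_h-S\|_2^2\le3b\eta$.
\end{lemma}

\begin{proof}
Fix the nodes outside $h$. The conditional density of $X_h$ is the product of $e^{\theta^g}$ over the hyperedges $g$ that meet $h$, divided by a constant that is at least $e^{-r\gamma}$. The sup norms of the factors multiply to at most $e^{r\gamma}$. Since $g\ne h$ and $|g|\le r$, every factor ignores a coordinate of $h$. Now $f_h$ is an average of these conditional densities, so Observation~\ref{obs:cyl} gives $|\ip M{f_h}|\le b\cyl M$ for every table $M$. Therefore
\[ \|f_h-S\|_2^2=\|S\|_2^2-\|f_h\|_2^2+2\ip{f_h-S}{f_h}\le\eta+2b\eta . \qedhere \]
\end{proof}

\section{Regression with Unknown Factors}

Here we fit the conditional law of one node, using only sketches of the factors that we cannot estimate. We set
\begin{equation}\label{eq:params}
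B=\gamma+\Delta\log b,\quad \Lambda=e^{2B},\quad \eps=\frac{\alpha}{576\,b^2\Lambda^2B},\quad \eta=\frac{\eps^2}{300\,\Delta\Lambda^8},\quad T=\Big\lceil\frac B\eps\log\frac6\eps\Big\rceil .
\end{equation}
Note that $b\le\Lambda$. Throughout the section we assume that some $r$-sets have been declared \emph{rough}, in such a way that
\begin{itemize}
\item[(R1)] every rough set is a hyperedge, and
\item[(R2)] for every other $r$-set $h$ we know a table $\widetilde f_h$ with $\|f_h-\widetilde f_h\|_2\le\eps$.
\end{itemize}

\subsection{The Objective}

Fix a node $u$. In this section $g$ and $h$ range over all $r$-sets that contain $u$. By (R1), at most $\Delta$ of them are rough. Our variable is a family of tables $\psi=(\psi_h)$ in the ball
\[ |\psi|:=\sum_h\|\psi_h\|_\infty\le B . \]
It defines factors and a conditional density,
\[ A_h=\begin{cases}f_h\,e^{\psi_h}&\text{if $h$ is rough,}\\ e^{\psi_h}&\text{otherwise,}\end{cases}
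\qquad\qquad q_\psi(x_u\mid x_{V\setminus u})=\frac{\prod_hA_h(x_h)}{Z(x_{V\setminus u})}, \]
where $Z$ is the uniform average of the numerator over $x_u$. The algorithm knows $\psi$, but it does not know the rough factors.

Let $\lambda_h=\|\psi_h\|_\infty+\log b$ for rough $h$, and $\lambda_h=\|\psi_h\|_\infty$ otherwise. Then
\begin{equation}\label{eq:range}
e^{-\lambda_h}\le A_h\le e^{\lambda_h}\qquad\text{and}\qquad\prod_he^{\lambda_h}\le\Lambda .
\end{equation}
In particular $Z\in[\Lambda^{-1},\Lambda]$ and $q_\psi\ge\Lambda^{-2}$. Let $p$ be the true conditional density of $X_u$ given the other nodes. The loss is
\[ \mathcal L(\psi)=\E\Big[\log\frac{p(X_u\mid X_{V\setminus u})}{q_\psi(X_u\mid X_{V\setminus u})}\Big], \]
and on the ball it lies between $0$ and $2\gamma+4B\le6B$. We also define the \emph{cavity table} $C_h$, by requiring that for all tables $s$ on $h$,
\begin{equation}\label{eq:cavity}
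\ip{C_h}{s}=\E_u\Big[s(X_h)\,\frac{\prod_{g\ne h}A_g(X_g)}{Z(X_{V\setminus u})}\Big].
\end{equation}
By \eqref{eq:density} and \eqref{eq:range} we have $0\le C_h\le b\Lambda^2$.

\begin{lemma}\label{lem:objective}
The loss is convex, and $\mathcal L(\psi^*)=0$ for some $\psi^*$ with $|\psi^*|\le B$. Its derivative in a direction $d$ is $\sum_h\ip{G_h}{d_h}$, where $G_h=A_hC_h-f_h$. Its second derivative in that direction is at most $|d|^2$.
\end{lemma}

\begin{proof}
Up to an additive constant, $\mathcal L(\psi)=-\sum_h\ip{f_h}{\psi_h}+\E[\log Z]$. The derivative of $\E[\log Z]$ is $\E_u[q_\psi\sum_hd_h]=\sum_h\ip{A_hC_h}{d_h}$. The second derivative is the expected variance of $\sum_hd_h$ under $q_\psi$, which lies in $[0,|d|^2]$.

To construct $\psi^*$, assign every hyperedge containing $u$ to one $r$-set that contains it. Let $\psi^*_h$ be the sum of the potentials assigned to $h$, minus $\log f_h$ if $h$ is rough. Then $q_{\psi^*}=p$ and $|\psi^*|\le\gamma+\Delta\log b=B$.
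\end{proof}

\subsection{Sketches Determine the Cavity Tables}

For each rough $g$, let $\widetilde A_g$ be an $\eta$-sketch of $A_g=e^{\psi_g}f_g$. For all other $g$ let $\widetilde A_g=A_g$. Define $\widetilde Z$ and $\widetilde C_h$ from these factors, keeping the true law of $X_{V\setminus u}$ in \eqref{eq:cavity}. The bounds \eqref{eq:range} hold for the $\widetilde A_g$ as well. The key lemma turns closeness of the factors in the cylinder norm into closeness of the cavity tables in $L^1$.

\begin{lemma}\label{lem:counting}
For every $h$ we have $\|C_h-\widetilde C_h\|_1\le2\Delta\Lambda^6\eta\le\eps/(2\Lambda^2)$.
\end{lemma}

\begin{proof}
We replace the rough factors one at a time. Let $g$ be rough. Let $\Pi$ be a product of factors $A_{g'}$ or $\widetilde A_{g'}$ over distinct sets $g'\ne g$. Let $\sigma$ be a product of functions bounded by $1$, each of which ignores a coordinate in $g$. We claim that
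\begin{equation}\label{eq:onestep}
\big|\E_u[(A_g-\widetilde A_g)\,\Pi\,\sigma]\big|\le b\Lambda\cyl{A_g-\widetilde A_g}\le\Lambda^3\eta .
\end{equation}
To see this, condition on the nodes outside $g$. Under $\E_u$, the conditional density of $X_g$ ignores the coordinate $u$, and it is at most $b$ by \eqref{eq:density}. Every factor of $\Pi$ ignores a coordinate in $g$, because $g'$ is a different $r$-set. So the first inequality follows from Observation~\ref{obs:cyl} and \eqref{eq:range}. The second uses $\|e^{\psi_g}\|_\infty\le\Lambda$.

First take $\sigma=\sgn(Z-\widetilde Z)$, which ignores $u$. Telescoping over the rough sets gives
\[ \E|Z-\widetilde Z|=\E_u\Big[\sigma\Big(\prod_gA_g-\prod_g\widetilde A_g\Big)\Big]\le\Delta\Lambda^3\eta . \]
Next let $s=\sgn(C_h-\widetilde C_h)$, so that
\[ \|C_h-\widetilde C_h\|_1=\E_u\Big[\frac s{\widetilde Z}\Big(\prod_{g\ne h}A_g-\prod_{g\ne h}\widetilde A_g\Big)\Big]+\E_u\Big[s\Big(\frac1Z-\frac1{\widetilde Z}\Big)\prod_{g\ne h}A_g\Big]. \]
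For every $g\ne h$, both $s$ and $1/\widetilde Z$ ignore a coordinate in $g$. So by \eqref{eq:onestep} with $\sigma=s/(\Lambda\widetilde Z)$, the first term is at most $\Delta\Lambda^4\eta$. The second term is at most $\Lambda^3\,\E|Z-\widetilde Z|\le\Delta\Lambda^6\eta$.
\end{proof}

\subsection{Descending an Unknown Gradient}

For a rough set we have $G_h=f_h\cdot(e^{\psi_h}C_h-1)$, and we cannot estimate this table. But the Frank--Wolfe method over our ball needs only its sign and its $L^1$ norm. The unknown factor $f_h$ is positive, so it does not affect the sign. The norm is the expectation of $|e^{\psi_h}C_h-1|$ under the distribution that we are sampling.

\begin{lemma}\label{lem:vertex}
Let $|\psi|\le B$. From $\poly(\Lambda/\eps)\cdot(K^{r-1}+\ell)$ fresh samples we can find, with probability at least $1-3n^{r-1}\delta$, a set $h^*$ and a table $s$ on it such that $\|s\|_\infty\le1$ and
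\[ \ip{G_{h^*}}{s}\ge\max_h\|G_h\|_1-6\eps . \]
\end{lemma}

\begin{proof}
We use three batches of $m$ samples each. With the first we compute the sketches $\widetilde A_g$, by Lemma~\ref{lem:sketch}.

With the second batch $X^1,\dots,X^m$ we estimate $\widetilde C_h$ for every $h$. Writing $I=h\setminus u$, let
\[ \widehat C_h(x_u,x_I)=\frac{|\Omega_I|}m\sum_{j=1}^m\mathbf 1[X^j_I=x_I]\,\frac{\prod_{g\ne h}\widetilde A_g(x_u,X^j_{g\setminus u})}{\widetilde Z(X^j_{V\setminus u})}. \]
Note that each sample contributes to every value of $x_u$. Each entry is unbiased for $\widetilde C_h$ and has variance at most $b\Lambda^4K^{r-1}/m$. Changing one sample changes $\|\widehat C_h-\widetilde C_h\|_1$ by at most $2\Lambda^2/m$. So by McDiarmid's inequality, with probability at least $1-\delta$,
\[ \|\widehat C_h-\widetilde C_h\|_1\le\Lambda^2\sqrt{bK^{r-1}/m}+\Lambda^2\sqrt{2\ell/m}\le\eps/(2\Lambda^2). \]
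Truncate $\widehat C_h$ at $b\Lambda^2$, which can only move it closer to $C_h$. Lemma~\ref{lem:counting} then gives $\|\widehat C_h-C_h\|_1\le\eps/\Lambda^2$. Define
\[ G'_h=\begin{cases}f_h\cdot(e^{\psi_h}\widehat C_h-1)&\text{if $h$ is rough,}\\ e^{\psi_h}\widehat C_h-\widetilde f_h&\text{otherwise.}\end{cases} \]
Using (R2) in the second case, we get $\|G_h-G'_h\|_1\le2\eps$ for every $h$.

If $h$ is not rough then we know $G'_h$. If $h$ is rough then we know its sign, and $\|G'_h\|_1$ is the expectation of the known function $|e^{\psi_h}\widehat C_h-1|$ of $X_h$. This function is bounded by $\Lambda^4$, so the third batch estimates its expectation to within $\eps$.

Let $h^*$ have the largest estimated norm, and let $s=\sgn(G'_{h^*})$. Then
\[ \ip{G_{h^*}}s\ge\|G'_{h^*}\|_1-2\eps\ge\max_h\|G'_h\|_1-4\eps\ge\max_h\|G_h\|_1-6\eps . \]
Each batch is used for at most $n^{r-1}$ estimates, which gives the failure probability.
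\end{proof}

A \emph{descent step} replaces $\psi$ by $(1-\rho)\psi+\rho\nu$. Here $\rho=\eps/B$, and $\nu$ has $\nu_{h^*}=-Bs$ and all its other tables equal to zero. The step stays in the ball.

\begin{lemma}\label{lem:descent}
Start at $\psi=0$ and make $T$ descent steps, in each of which the conclusion of Lemma~\ref{lem:vertex} holds. Then $\mathcal L(\psi)\le9B\eps$.
\end{lemma}

\begin{proof}
Write $\ip Gd=\sum_h\ip{G_h}{d_h}$. In each step,
\[ \ip G\nu\le-B\max_h\|G_h\|_1+6B\eps\le\ip G{\psi^*}+6B\eps , \]
and convexity gives $\ip G{\psi^*-\psi}\le-\mathcal L(\psi)$. Since $|\nu-\psi|\le2B$, Lemma~\ref{lem:objective} bounds the new loss by
\[ \mathcal L(\psi)+\rho\ip G{\nu-\psi}+2\rho^2B^2\le(1-\rho)\mathcal L(\psi)+8\rho B\eps . \]
After $T$ steps the loss is at most $6B(1-\rho)^T+8B\eps\le9B\eps$.
\end{proof}

\subsection{Reading Off the Interactions}

For $v\ne u$ let $\Psi_{uv}=\nabla_u\nabla_v\sum_h\psi_h$. This function is known to the algorithm and is bounded by $4B$.

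\begin{lemma}\label{lem:readoff}
If $\mathcal L(\psi)\le9B\eps$ and no rough set contains both $u$ and $v$, then
\[ \E_{uv}[(\Psi_{uv}-\phi_{uv})^2]\le\frac\alpha{16b}. \]
\end{lemma}

\begin{proof}
Let $\Phi=\log q_\psi-\log p$. Both densities are at least $\Lambda^{-2}$. Bounding relative entropy from below by Hellinger distance, we get
\[ \mathcal L(\psi)\ge\E_u\big[(\sqrt p-\sqrt{q_\psi})^2\big]\ge\frac{\E_u[\Phi^2]}{4\Lambda^2}. \]
By \eqref{eq:density} applied to $v$, we have $\E_{uv}[\Phi^2]\le b\,\E_u[\Phi^2]\le36b\Lambda^2B\eps=\alpha/(16b)$.

The operator $\nabla_u$ annihilates the logarithms of both normalizing constants. The operator $\nabla_v$ annihilates $\log f_h$ for each rough $h\ni u$, because $v\notin h$. Hence $\nabla_u\nabla_v\Phi=\Psi_{uv}-\phi_{uv}$. Finally, $\nabla_u\nabla_v$ is an orthogonal projection under $\E_{uv}$, so it does not increase the second moment.
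\end{proof}

\section{Applications}

\subsection{Learning the Graph}

The algorithm \textsc{SketchGraph} is as follows. Each stage uses fresh samples, which are shared by all nodes and all $r$-sets.

\begin{center}\rule{15cm}{0.4pt}\end{center}
\begin{enumerate}
\item For every $r$-set $h$, compute an $\eta$-sketch $\widetilde f_h$ of $f_h$.
\item For every $r$-set $h$, run the test of Lemma~\ref{lem:test} on $\widetilde f_h$. Declare $h$ rough if the test rejects.
\item For every node $u$, start at $\psi=0$ and make $T$ descent steps.
\item For every pair $u<v$, estimate $\E_{uv}[\Psi_{uv}^2]$ to within $\alpha/(8b)$.
\item Output the pairs that lie in a common rough set, and the pairs whose estimate exceeds $\alpha/(4b)$.
\end{enumerate}
\begin{center}\rule{15cm}{0.4pt}\end{center}

\begin{theorem}\label{thm:upper}
Fix $0<\omega<1$. Consider an $(\alpha,\beta)$-informative Markov random field with interactions of order $r$, maximum degree at most $D$, and at most $K$ states per node. Given
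\[ m=\alpha^{-O(1)}e^{O(r\beta\Delta^2)}\Big(K^{r-1}+K^{r/2}\sqrt{\log(n/\omega)}+\log(n/\omega)\Big) \]
samples, \textsc{SketchGraph} outputs $G$ with probability at least $1-\omega$. In that event it computes at most $n^r+n\Delta T$ sketches, and its other work takes time $n^r\cdot\poly(m,K^r)$.
\end{theorem}

\begin{proof}
Let $\delta=\omega/((3T+3)n^r)$. The inputs of every estimate depend only on earlier batches. So with probability at least $1-\omega$ all estimates succeed, and we assume that they do.

If an $r$-set $h$ is not a hyperedge, then Lemma~\ref{lem:smooth} gives $\|f_h-\widetilde f_h\|_2^2\le3b\eta\le\eps^2/100$, and the test accepts. This proves (R1). Condition (R2) is the other guarantee of the test. By Lemma~\ref{lem:descent}, every node finishes Step 3 with loss at most $9B\eps$.

A pair in a common rough set is an edge, by (R1). Lemma~\ref{lem:readoff} applies to every other pair $u,v$. If $uv$ is not an edge, then $\phi_{uv}=0$ and $\E_{uv}[\Psi_{uv}^2]\le\alpha/(16b)$. If it is an edge, then $\E_{uv}[\phi_{uv}^2]\ge\alpha/b$ by Lemma~\ref{lem:cmi}, and the triangle inequality gives $\E_{uv}[\Psi_{uv}^2]\ge9\alpha/(16b)$. Step 5 decides correctly in both cases.

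The sample bound follows from Lemmas~\ref{lem:test}, \ref{lem:sketch} and~\ref{lem:vertex}, Hoeffding's inequality for Step 4, and $\log\Lambda=O(r\beta\Delta^2)$. For the running time, note that at most $T+\Delta$ factors at a node differ from $1$. So each table $\widehat C_h$ takes time $\poly(m,K^r)$ to compute.
\end{proof}

\begin{remark}
The proof uses condition (b) of Definition~\ref{def:informative} only for the edge being found. If some edges are weaker than $\alpha$, the algorithm still finds all the others, and it outputs no non-edge.
\end{remark}

\subsection{Learning in Polynomial Time}

The only step that is not polynomial in $K^r$ is the program \eqref{eq:program}. In it we may replace the cylinder norm by any larger norm $\|\cdot\|_\star$, provided that we have an empirical table within $\eta\|w\|_\infty/4$ of $wf_h$ in that norm. The solution is still an $\eta$-sketch. If $\|\cdot\|_\star$ can be computed in polynomial time, then the ellipsoid method solves the program in polynomial time.

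\begin{theorem}\label{thm:poly}
Fix $\alpha,\beta,D,r$. In the setting of Theorem~\ref{thm:upper}, $G$ can be learned with probability at least $1-\omega$ in time $n^r\cdot\poly(K^r,\log(n/\omega))$. The number of samples is $O(K\sqrt{\log(n/\omega)}+\log(n/\omega))$ if $r=2$, and $O(K^{r-2^{1-r}}\log(n/\omega))$ if $r\ge3$.
\end{theorem}

\begin{proof}
For $r=2$, let $\|M\|_\star$ be the maximum of the uniform average of $M(x,y)\,(a_x\cdot a'_y)$ over unit vectors $a_x,a'_y$. This is a semidefinite program, and Grothendieck's inequality gives $\cyl M\le\|M\|_\star\le2\cyl M$ (see \cite{AN}). So Lemma~\ref{lem:sketch} holds with four times as many samples.

For $r\ge3$ we use the box norm, defined by
\begin{equation}\label{eq:box}
\|M\|_\star^{2^r}=\E\prod_{z\in\{0,1\}^r}M(x_1^{z_1},\dots,x_r^{z_r}),
\end{equation}
where $x^0,x^1$ are independent and uniform in $\Omega_h$. It is a norm, and it is at least the cylinder norm by repeated use of the Cauchy--Schwarz inequality \cite{Gowers}. It can be evaluated in time $K^{O(r)}$. Appendix~\ref{app:box} shows that $O(K^{r-2^{1-r}}\ell)$ samples give the empirical table that we need. This dominates the other terms in Theorem~\ref{thm:upper}.
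\end{proof}

\section{Lower Bounds}

In this section a \emph{learner} is any procedure that outputs $G$ with probability at least $2/3$ for every model in the class. We place no limit on its running time.

\subsection{The Cost of Detecting One Potential}

The last two terms of the upper bound are matched by a version of Paninski's construction \cite{Paninski}.

\begin{theorem}\label{thm:lower-test}
Fix $r\ge2$. Let $\alpha\le0.3$, $\beta\ge1$, $D\ge r-1$ and $K\ge2$. For large $n$, every learner needs $\Omega(K^{r/2}\sqrt{\log n}+\log n)$ samples.
\end{theorem}

\begin{proof}
Let the states be pairs $(a,s)\in[\lfloor K/2\rfloor]\times\{\pm1\}$, and put $M=\lfloor K/2\rfloor^r$. Choose $h$ uniformly from $\lfloor n/r\rfloor$ disjoint $r$-sets, and choose $M$ independent uniform signs $\xi(a_h)$. Let the only potential be $\theta^h=\xi(a_h)\prod_{i\in h}s_i$. The density is $1+\tau\theta^h$, where $\tau=\tanh1$. Every pair in $h$ has conditional mutual information $\tau-\log\cosh1>0.3$.

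A learner must distinguish $m$ samples of this mixture from $m$ uniform samples. The $\chi^2$-divergence between them is
\[ \frac{\E[(1+\tau^2R)^m]-1}{\lfloor n/r\rfloor}\le\frac{\min\{e^{m^2/(2M)},\,2^m\}}{\lfloor n/r\rfloor}, \]
where $R$ is the mean of $M$ independent uniform signs. This must be bounded away from zero, which forces $m=\Omega(\sqrt{M\log n})$ and $m=\Omega(\log n)$.
\end{proof}

\begin{remark}
In the same family, learning the distribution to a small constant total variation distance determines most of the $M$ signs. Each sample carries at most one bit about them, so that task needs $\Omega(K^r)$ samples.
\end{remark}

\subsection{The Cost of Ruling Out Other Paths}

\begin{theorem}\label{thm:lower-main}
For every $r\ge2$ and $\zeta>0$ there are $\alpha,\beta,D$ and $n$ such that, for all large $K$, every learner needs more than $K^{r-1-\zeta}$ samples.
\end{theorem}

We first describe the models. Let $s=\lceil r/\zeta\rceil$ and $L=rs^2$. There are two nodes $u,v$ with states $\pm1$, and nodes $y_1,\dots,y_{L+r-2}$ with $\lfloor K/2\rfloor$ states each. For $i\in[L]$, the $i$th \emph{face} is $F_i=\{y_i,\dots,y_{i+r-2}\}$. Each face has a table of labels $\xi_i:\Omega_{F_i}\to[q]$, where $q$ is a constant to be chosen.

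A \emph{parameter point} $\pi$ consists of real numbers $U_i(a,\pm1)$, $V_i(a,\pm1)$ and $W_i(a,a')$ for $a,a'\in[q]$. Suppose that all of them are positive, and let $J\ge0$. We give a configuration $x$ the weight
\begin{equation}\label{eq:weight}
e^{Jx_ux_v}\prod_{i=1}^LU_i(a_i,x_u)\,V_i(a_i,x_v)\prod_{i=1}^{L-1}W_i(a_i,a_{i+1}),\qquad\text{where } a_i=\xi_i(x_{F_i}).
\end{equation}
Each factor involves at most $r$ nodes, and $uv$ is an edge exactly when $J>0$.

Next we record how a list of samples collides. Its \emph{pattern} is a marked multigraph, with one vertex of type $i$ for each distinct value that the samples take on $F_i$. Each sample $x$ passes through one vertex of each type. It contributes a path through these $L$ vertices in order, and it places the two marks $(u,x_u)$ and $(v,x_v)$ on each of them. Isomorphisms of patterns must preserve types, edge multiplicities and the multiset of marks at each vertex.

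Given a pattern $\Gamma$ and a labeling of its vertices by $[q]$, take the product of the corresponding entry of $W_i$ for each edge and of $U_i$ or $V_i$ for each mark. Let $t_\Gamma(\pi)$ be the average of this product over all labelings. It is a polynomial in $\pi$, and it is multiplicative over connected components.

\begin{definition}
A connected pattern is \emph{small} if it comes from at most $s$ samples, and there is a type at which these samples all have different vertices.
\end{definition}

Let $\mathcal S$ be the finite set of small patterns up to isomorphism. For $\Gamma\in\mathcal S$, let $\kappa(\Gamma)$ be the sum of $x_ux_v$ over its samples. This depends only on the isomorphism class, because it can be read from the marks at a type with no collision.

\begin{lemma}\label{lem:open}
For some $q$, the map $\pi\mapsto(t_\Gamma(\pi))_{\Gamma\in\mathcal S}$ has a surjective derivative at a point whose coordinates are all positive.
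\end{lemma}

\begin{proof}
First take $q=s$. We claim that the polynomials $t_\Gamma$ are linearly independent. Suppose that $\sum_\Gamma c_\Gamma t_\Gamma=0$, and among the patterns with $c_\Gamma\ne0$ choose one with the most vertices. Label its vertices injectively within each type. The resulting monomial determines $\Gamma$ up to isomorphism. If this monomial also occurs in $t_{\Gamma'}$, then $\Gamma$ is obtained from $\Gamma'$ by identifying vertices. When $c_{\Gamma'}\ne0$, maximality forces $\Gamma'\cong\Gamma$. So the monomial does not cancel, which is a contradiction.

Let $N=|\mathcal S|$. By the claim there are real points $\pi_1,\dots,\pi_N$ such that the matrix $(t_\Gamma(\pi_j))_{\Gamma,j}$ is invertible. Now take $q=Ns$ and split the labels into $N$ blocks of size $s$. Set $W_i=0$ between different blocks. On block $j$ use $\pi_j$, with $U_1$ multiplied by a variable $z_j$. Since $\Gamma$ is connected, only labelings within a single block contribute. If $\Gamma$ has $k$ vertices and comes from $e\ge1$ samples, then
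\[ t_\Gamma=N^{-k}\sum_{j=1}^Nz_j^{e}\,t_\Gamma(\pi_j). \]
At $z=(1,\dots,1)$, the derivative in $z$ is the matrix $(t_\Gamma(\pi_j))$ with its rows scaled by non-zero numbers, so it is invertible. Hence some $N\times N$ minor of the Jacobian in $\pi$ is a non-zero polynomial. Such a polynomial cannot vanish on the whole positive orthant.
\end{proof}

Fix $q$ and a positive point $\pi$ as in Lemma~\ref{lem:open}. By the implicit function theorem, for some small $J>0$ there is a positive point $\pi'$ such that
\begin{equation}\label{eq:match}
t_\Gamma(\pi')=e^{J\kappa(\Gamma)}\,t_\Gamma(\pi)\qquad\text{for all }\Gamma\in\mathcal S .
\end{equation}
None of $q,\pi,\pi',J$ depends on $K$.

\begin{proof}[Proof of Theorem~\ref{thm:lower-main}]
Let $m\le K^{r-1-\zeta}$. We compare two random models of the form \eqref{eq:weight}. The first uses $(J,\pi)$ and has the edge $uv$. The second uses $(0,\pi')$ and does not. In each case we draw the label tables $\xi$ with probability proportional to $Z(\xi)^m$, where $Z(\xi)$ is the total weight. Then we draw $m$ independent samples.

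With this prior the normalizing constants cancel. So the probability of a list of samples is proportional to the average, over \emph{uniform} $\xi$, of the product of their weights. Distinct entries of uniform label tables are independent. Hence in the first case this probability is proportional to
\[ \exp\Big(J\sum_{j=1}^mx^j_ux^j_v\Big)\prod_\Gamma t_\Gamma(\pi), \]
where $\Gamma$ ranges over the components of the pattern. In the second case it is proportional to $\prod_\Gamma t_\Gamma(\pi')$. Let $\mathcal E$ be the event that all components are small. By \eqref{eq:match}, the two laws of the samples are identical conditioned on $\mathcal E$.

We now show that $\mathcal E$ has probability $1-o(1)$ in both cases, uniformly in $\xi$. The density of a sample is bounded by a constant independent of $K$ and $\xi$. So an event involving at most $s+1$ samples has probability at most a constant times its probability under uniform samples.

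If a component contains more than $s$ samples, then some $s+1$ samples are joined by a tree of $s$ agreements on faces. The probability of this is
\[ O\big(m^{s+1}K^{-(r-1)s}\big)=O\big(K^{r-1-\zeta s}\big)=o(1). \]
The probability that two samples agree on $2r$ or more of the nodes $y_i$ is $O(m^2K^{-2r})=o(1)$. Outside these two events, each component has at most $s$ samples, and each pair of samples agrees on fewer than $2r$ faces. So a component has collisions at no more than $2r\binom s2<L$ types, and it is small. The two laws therefore have total variation distance $o(1)$.

It remains to make the models $(\alpha,\beta)$-informative. Let $G_0$ consist of the pairs of nodes that share a factor $U_i$, $V_i$ or $W_i$. Give every node one extra bit. Let these bits form an Ising model on $G_0$ with unit couplings, independent of everything else. This does not change the distance between the two laws, and each node has at most $K$ states. The graphs are now exactly $G_0+uv$ and $G_0$.

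Conditional mutual information adds over the two independent parts, so every edge of $G_0$ carries a constant amount. In the first model, given the other nodes, $(x_u,x_v)$ is a pair of spins with coupling $J$ and bounded fields. So $uv$ carries a constant amount as well. Finally, the log-density is bounded by a constant, and hence so are its canonical potentials. Thus $\alpha,\beta,D,n$ can be chosen independently of $K$ and $\xi$. A learner would distinguish the two laws with advantage $1/3$, which is impossible for large $K$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM Journal on Computing}, 2006.

\bibitem{BNS} L.~Babai, N.~Nisan and M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{Journal of Computer and System Sciences}, 1992.

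\bibitem{Bresler} G.~Bresler. Efficiently learning Ising models on arbitrary graphs. In \emph{STOC}, 2015.

\bibitem{BMS} G.~Bresler, E.~Mossel and A.~Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. In \emph{APPROX-RANDOM}, 2008.

\bibitem{CDKS} C.~Canonne, I.~Diakonikolas, D.~Kane and A.~Stewart. Testing conditional independence of discrete distributions. In \emph{STOC}, 2018.

\bibitem{CL} C.~Chow and C.~Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory}, 1968.

\bibitem{DGPP} I.~Diakonikolas, T.~Gouleakis, J.~Peebles and E.~Price. Sample-optimal identity testing with high probability. In \emph{ICALP}, 2018.

\bibitem{ELS} P.~Erd\H{o}s, L.~Lov\'asz and J.~Spencer. Strong independence of graphcopy functions. In \emph{Graph Theory and Related Topics}, 1979.

\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 1956.

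\bibitem{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.

\bibitem{GR} O.~Goldreich and D.~Ron. On testing expansion in bounded-degree graphs. \emph{ECCC} TR00-020, 2000.

\bibitem{Gowers} W.~T.~Gowers. Hypergraph regularity and the multidimensional Szemer\'edi theorem. \emph{Annals of Mathematics}, 2007.

\bibitem{GV} O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probability Theory and Related Fields}, 2016.

\bibitem{HKM} L.~Hamilton, F.~Koehler and A.~Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. In \emph{NeurIPS}, 2017. arXiv:1705.11107.

\bibitem{KM} A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. In \emph{FOCS}, 2017.

\bibitem{Paninski} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}, 2008.

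\bibitem{SW} N.~Santhanam and M.~Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Transactions on Information Theory}, 2012.

\bibitem{TTV} L.~Trevisan, M.~Tulsiani and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

\bibitem{VML} M.~Vuffray, S.~Misra and A.~Lokhov. Efficient learning of discrete graphical models. In \emph{NeurIPS}, 2020.

\bibitem{WSD} S.~Wu, S.~Sanghavi and A.~Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. In \emph{NeurIPS}, 2019. arXiv:1810.11905.

\end{thebibliography}

\appendix

\section{Appendix: Proof of Lemma~\ref{lem:test}}\label{app:test}

\begin{proof}
Write $f=f_h$ and $M=|\Omega_h|\le K^r$. Let $\lambda=Cb\eps^{-2}\sqrt{\ell/M}$, where $C$ is a large absolute constant.

Suppose first that $\lambda\le1/b$. Draw two independent batches, each of size $\mathrm{Poisson}(\lambda M)$. Except with probability $\delta/2$, this uses $O(\lambda M+\ell)$ samples. Let $Y_x$ and $Y'_x$ indicate that the cell $x\in\Omega_h$ occurs in the first and in the second batch. These indicators are all independent, with mean $1-e^{-\lambda f(x)}$. Put $c_x=1-e^{-\lambda g(x)}$ and
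\[ Q=\sum_x(Y_x-c_x)(Y'_x-c_x). \]
Then $\E[Q]=\sum_x(e^{-\lambda g(x)}-e^{-\lambda f(x)})^2$. Since $\lambda f$ and $\lambda g$ lie in $[0,1]$,
\[ e^{-2}\lambda^2M\|f-g\|_2^2\le\E[Q]\le\lambda^2M\|f-g\|_2^2 . \]
The terms of $Q$ are independent, are bounded by $1$, and have second moment at most $4\lambda^2b^2$. By Bernstein's inequality, $|Q-\E[Q]|\le0.05\lambda^2M\eps^2$ except with probability $2\exp(-\Omega(\lambda^2M\eps^4/b^2))\le\delta/2$. We accept if $Q\le0.07\lambda^2M\eps^2$. This is correct in both cases, because $0.01+0.05<0.07<e^{-2}-0.05$.

If $\lambda>1/b$, then $M\le\poly(b/\eps)\cdot\ell$. In this case $\poly(b/\eps)\cdot\ell$ samples bring the empirical density within $\eps^2/(100b)$ of $f$ in $L^1$, with probability at least $1-\delta$. After truncation at $b$ it is within $\eps/10$ of $f$ in $L^2$. We accept if its $L^2$ distance from $g$ is at most $\eps/2$.
\end{proof}

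\section{Appendix: Estimation in the Box Norm}\label{app:box}

Here $\|\cdot\|_\star$ is the norm \eqref{eq:box}, and $C_r$ denotes constants that depend only on $r$. We construct a table within $\eta\|w\|_\infty/4$ of $wf_h$. By scaling, assume that $\|w\|_\infty=1$.

Before running the algorithm, split every state of node $i$ uniformly at random into $\lceil K/k_i\rceil$ copies. This preserves the graph, the bound on the potentials and all conditional mutual informations. So we may assume that $K\le k_i\le2K$. Let
\[ \lambda=C_r(b/\eta)^2K^{-2^{1-r}} \]
with a sufficiently large constant. If $\lambda>1$, then $K$ is bounded in terms of $\alpha,\beta,D,r$, and Lemma~\ref{lem:sketch} is already efficient. So suppose that $\lambda\le1$.

Draw $\mathrm{Poisson}(\lambda|\Omega_h|)$ samples. Let $N_x$ be the count of cell $x$, and use the table $w(x)N_x/\lambda$. Its errors $\mathcal R(x)=w(x)(N_x/\lambda-f_h(x))$ are independent and have mean zero. The Poisson moment bounds give
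\[ \E|\mathcal R(x)|^j\le C_r\,b^j\lambda^{1-j}\qquad\text{for }2\le j\le2^r. \]
Expand $\E\|\mathcal R\|_\star^{2^r}$ using \eqref{eq:box}, and let $t$ be the number of coordinates in which $x^0$ and $x^1$ agree. If $t=0$, the $2^r$ cells are distinct and the term has mean zero. A given $t\ge1$ occurs with probability at most $2^rK^{-t}$. In that case there are $2^{r-t}$ distinct cells, each appearing $2^t$ times. Since $2^r-2^{r-t}\le t\,2^{r-1}$, we obtain
\[ \E\|\mathcal R\|_\star^{2^r}\le C_r\,b^{2^r}\sum_{t=1}^r\big(K\lambda^{2^{r-1}}\big)^{-t}\le\frac14\Big(\frac\eta{12}\Big)^{2^r}. \]
By Markov's inequality, $\|\mathcal R\|_\star\le\eta/12$ with probability at least $3/4$.

Repeat this $O(\ell)$ times independently, and select a table that is within $\eta/6$ of more than half of the tables. Except with probability $\delta/2$, more than half of the tables are within $\eta/12$ of $wf_h$. Then a table can be selected, and it is within $\eta/4$ of $wf_h$. Except with a further probability $\delta/2$, the total number of samples is $O(K^{r-2^{1-r}}\ell)$.

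\end{document}
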